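\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\He}{\mathrm{He}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Value Gaps of Neural Reward Models:\\ A Short Proof in the Single-Index Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward model is judged by the policy obtained from exponentiating it. Higuchi et al.\ bounded the value gap of this policy for a two-layer network trained on a Gaussian single-index reward. We give a short, self-contained proof of their value-gap theorem, for both label and surrogate weights. The proof consists of one rescaling near the maximizers of the link, one matrix inequality for the ridge fit, and Jensen's inequality. For label weights it also removes the width term $N^{-1}$ and improves the sample term from $T_2^{-1/4}$ to $T_2^{-1/2}$. We then treat their feature-recovery theorem using the reciprocal of the overlap as a potential. Its weak-recovery claim follows as stated. Its strong-recovery claim is false without a sign condition: we give a counterexample and prove the corrected claim.
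\end{abstract}

\section{Introduction}

In KL-regularized policy optimization, a reward $r$ and a temperature $\beta$ determine the policy
\[
 \pi(dx)\propto e^{r(x)/\beta}\,\piref(dx).
\]
Errors in a learned reward therefore matter wherever this tilt places mass. Higuchi, Kawata, Wachi, Takakura, Miyaguchi and Suzuki \cite{H} quantified the effect for a single-index reward $r^*(x)=\sigma^*(\ip{\theta^*}{x})$ with Gaussian inputs. Their network learns $\theta^*$ by reward-weighted SGD and then fits its readout by weighted ridge regression. Their final result bounds the difference in true reward between a target policy and the learned one \cite[Theorem 5.3]{H}, and it has a counterpart for surrogate weights \cite[Theorem 5.4]{H}.

The original proof occupies five appendices. It splits the gap into three terms, finds the zero-temperature limit of the policy, expands its variance, controls the truncated mass by compactness, and estimates six weighted moments. It also imports an approximation lemma from \cite{LOSW}.

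Most of this can be avoided. Up to constants, the non-learning part of the bound is the sum of the two temperatures. It is therefore enough to compare each policy with the \emph{maximum} reward, and for this we need only the order of magnitude of the partition function. The paper contains the following results.

\begin{itemize}[leftmargin=*]
\item \textbf{A Short Proof of the Value-Gap Bounds.}
Three elementary lemmas give both bounds, for the estimators, regularization scales and coverage coefficients of \cite{H}. Section~\ref{sec:value} and Appendices~\ref{app:moments}--\ref{app:bridge} contain the whole argument and do not depend on Section~\ref{sec:recovery}.

\item \textbf{A Stronger Label-Weighted Bound.}
Our learning term is quadratic in the prediction error, whereas that of \cite{H} is linear. This yields the faster sample rate.

\item \textbf{Feature Recovery from One Potential.}
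A single inequality for the reciprocal overlap proves weak recovery under the hypotheses of \cite[Theorem 4.3]{H}, and strong recovery under an added sign condition. A quartic example shows that the condition cannot simply be dropped.
\end{itemize}

\section{Related Work}

\paragraph{Reward Error and Policy Value.}
The model and the target statements come from \cite{H}, which contains the only earlier proof we know. We keep three of its short calculations and repeat them in full: the expansion of the teacher signal, the constant shift caused by label weights, and the covariance bound along a path of tilted policies. Zhao et al.\ \cite{ZYGZ} bound KL-regularized suboptimality by the squared reward error under an interpolating policy. Zhong \cite[Proposition A.5]{Z} combines partition-function doubling with Jensen's inequality to bound the loss of a Gibbs policy under pointwise score errors. Our quadratic bound joins these two mechanisms. Its Jensen step is an instance of the Donsker--Varadhan inequality.

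\paragraph{Second-Layer Fitting.}
Random biases are a standard means of representing an unknown polynomial link \cite{DLS,LOSW}. With a polynomial activation, matching finitely many moments of the biases makes the representation exact. The ridge analysis in \cite{H}, following \cite{LOSW}, lets the penalty absorb the deviation of the feature covariance. We apply that idea to the joint second-moment matrix of features and label, which reduces four deviation estimates to one. A different elementary treatment of ridge regression appears in \cite{MR}.

\paragraph{Single-Index Feature Learning.}
The drift-and-martingale analysis of online SGD goes back to Ben Arous et al.\ \cite{BGJ}; see \cite{RL} for a stochastic Gr\"onwall formulation. The recovery theorem of \cite{H} invokes the framework of \cite{TME}, which is stated for polynomial updates. We work directly with the exponential update. Our potential is related to the tangent of the angle used in analyses of Oja's algorithm, for example \cite{L}. Lee et al.\ \cite{LOSW} already impose a separate assumption on the activation for strong recovery.

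\section{Problem Setup}

Let $d\ge2$, $\theta^*\in\mathbb S^{d-1}$ and $\tau>0$. A sample is
\[
 y=r^*(x)+\zeta,\qquad r^*(x)=\sigma^*(\ip{\theta^*}{x}),\qquad
 x\sim\piref=\mathcal N(0,I_d),\qquad \zeta\sim\mathrm{Unif}[-\tau,\tau],
\]
with $x$ and $\zeta$ independent. The student is
\[
 r_a(x)=\frac1N\sum_{j=1}^N a_j\,\sigma(\ip{w_j}{x}+b_j),\qquad w_j\in\mathbb S^{d-1}.
\]
Both $\sigma^*$ and $\sigma$ are nonconstant polynomials bounded above, and $q:=\deg\sigma\ge\deg\sigma^*$. Initially the $w_j$ are uniform on the sphere and the $(a_0)_j$ are uniform on $\{\pm s_{\rm init}\}$, all independently. The first stage uses no biases. After it, independent biases $b_j\sim\mathrm{Unif}[-C_b,C_b]$ are drawn and the first layer is frozen.

Put $B_*:=\max\sigma^*$ and define the reward deficit
\[
 \Delta:=B_*-r^*\ge0 .
\]
The nonnegative polynomial $B_*-\sigma^*$ has finitely many real zeros $u_i$, of even orders $2p_i$. Set $\alpha:=1/(2\max_ip_i)$. We write $\asymp$ for a two-sided bound up to constants, and $\widetilde O$ for a bound up to logarithms. Each of the next two sections says what its constants may depend on.

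\section{Feature Recovery under Reward Weighting}
\label{sec:recovery}

Here constants depend only on $\sigma^*,\sigma,\tau$. Absorb $s_{\rm init}$ into the step size $\eta$. On each fresh sample, a neuron with readout sign $\varsigma\in\{\pm1\}$ performs the update of \cite{H}:
\begin{equation}\label{eq:sgd}
 w^+=\frac{w+\eta g}{\|w+\eta g\|},\qquad
 g=\varsigma\,ye^{y/\beta_1}\sigma'(\ip wx)\,\bigl(x-\ip wx\,w\bigr).
\end{equation}
We call $m=\ip{w}{\theta^*}$ its overlap.

\begin{definition}[Exponents and drift polynomial]
Write $\mathsf H_i[f]=\E_{u\sim\mathcal N(0,1)}[f(u)\He_i(u)]$, where $\He_i$ is the probabilists' Hermite polynomial. The generative exponent $p$ is the least $i\ge1$ such that $\mathsf H_i[\Phi\circ\sigma^*]\ne0$ for some square-integrable $\Phi\circ\sigma^*$. Let $I_*$ be the least $I\ge1$ with $\mathsf H_p[(\sigma^*)^I]\ne0$. Such a power exists for every nonconstant polynomial \cite[Proposition 6 and Lemma 8]{LOSW}. Set $\mu:=\beta_1^{-(I_*-1)}$ and
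\[
 U_i:=\E\bigl[ye^{y/\beta_1}\He_i(\ip{\theta^*}x)\bigr],\qquad
 V_i:=\mathsf H_i[\sigma'],\qquad
 Q(m):=\sum_{i=p}^q\frac{U_iV_{i-1}}{(i-1)!}\,m^{i-p}.
\]
\end{definition}

We always have $p\le2$. Indeed, a sufficiently low sublevel set of $\sigma^*$ has positive measure and lies in $\{\He_2>0\}$, so its indicator has $\mathsf H_2>0$. The factor $d^{(p-1)\vee1}$ in \cite{H} thus equals $d$.

\begin{theorem}[Weak and strong recovery]\label{thm:recovery}
Suppose $V_{p-1}\ne0$. There are constants $\underline\beta_1\ge1$ and $c_0>0$ with the following property. For $\beta_1\ge\underline\beta_1$ and $\delta,\varepsilon\in(0,1)$, each statement below holds, for a suitable constant step size, with probability at least $1-6\delta-e^{-c_0N}$.
\begin{enumerate}[label=(\roman*)]
\item After $\widetilde O(\delta^{-2}\mu^{-2}d)$ steps, at least $c_0N$ neurons have overlap at least $c_0\delta\mu^2$.
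\item If $Q_{\min}:=\min_{[0,1]}|Q|>0$, then after $\widetilde O(\delta^{-3}Q_{\min}^{-2}\,d/\varepsilon)$ steps, at least $c_0N$ neurons have overlap at least $1-\varepsilon$.
\end{enumerate}
\end{theorem}

For fixed $\beta_1$, and $\delta$ constant or inverse polylogarithmic in $d$, part (i) is the weak-recovery claim of \cite[Theorem 4.3]{H}. If the nonzero coefficients of $Q$ share a sign, then $Q_{\min}=|Q(0)|\gtrsim\mu$. In that case part (ii) gives the strong-recovery time claimed there, with $\varepsilon^{-1}$ in place of $\varepsilon^{-2}$. The hypothesis $V_{p-1}\ne0$ alone is insufficient.

\begin{proposition}[Failure of strong recovery]\label{prop:counter}
Let $\sigma^*(u)=-u^4$ and $\sigma(u)=7u^2-u^4$, so that $p=2$ and $V_1=2$. For all sufficiently large $\beta_1$ and any deterministic step sizes $\eta_t\le K/d$, the overlap $m_T$ of each neuron after $T$ steps satisfies
\[
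 \Prob(m_T\ge3/4)\le C_K\,(d^{-1}+Td^{-2}).
\]
\end{proposition}

The step sizes prescribed in \cite[Appendix A]{H} are $O(1/d)$. In this example, therefore, only a vanishing fraction of neurons attains $\varepsilon=1/4$ in the claimed $\widetilde O(d)$ steps. Both results are proved in Appendix~\ref{app:recovery}. The value-gap theorems take recovery as a hypothesis, so the example does not affect them.

\section{Value Gap of the Learned Tilted Policy}
\label{sec:value}

\subsection{Frozen features and truncated policies}

As in \cite{H}, the first layer is now fixed, and probabilities refer to $T_2$ fresh samples. The recovery hypothesis is that, for some $\rho>0$,
\[
 J:=\{j:\ip{w_j}{\theta^*}\ge1-\varepsilon\}\quad\text{satisfies}\quad |J|\ge\rho N .
\]
Let $P_S$ be the orthogonal projection onto $S=\operatorname{span}\{\theta^*,w_1,\dots,w_N\}$, and let $B_R=\{x:\|P_Sx\|\le R\}$. The radius in \cite{H} is at least a sufficiently large multiple of $\sqrt{\dim S}$. For us $R\ge(2+\max_i|u_i|)\sqrt{\dim S}$ suffices. Put $M_R:=\sup_{B_R}|r^*|$.

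Write $\beta=\beta_2$ for the deployment temperature and $\beta^*$ for the target temperature, and assume $0<\beta,\beta^*\le1/2$. For a fitted reward $\widehat r$, define the probability measures
\[
 \pi_\beta\propto e^{r^*/\beta}\piref,\qquad
 \pi_{\beta,R}\propto\mathbf 1_{B_R}e^{r^*/\beta}\piref,\qquad
 \pi^{(t)}\propto e^{t(\widehat r-r^*)/\beta}\pi_{\beta,R}\quad(0\le t\le1).
\]
Let $\E_t$ denote expectation under $\pi^{(t)}$. The learned policy is $\pi^{(1)}$, and its value gap is
\begin{equation}\label{eq:gap}
 \mathcal R:=\E_{\pi_{\beta^*}}r^*-\E_1r^*=\E_1\Delta-\E_{\pi_{\beta^*}}\Delta .
\end{equation}

The biases enter through the moment matrix
\[
 G:=\frac1N\sum_{j\in J}v(b_j)v(b_j)^\top,\qquad v(b):=(1,b,\dots,b^q)^\top .
\]
When $|J|>q$, it is almost surely invertible by the Vandermonde determinant, and we assume that it is. Moreover $\E[v(b)v(b)^\top]\succ0$, and the biases are independent of $J$. Hoeffding's inequality for each entry thus gives $\|G^{-1}\|\le C$ outside a set of biases of probability $2(q+1)^2e^{-cN}$, where $c,C>0$ depend only on $q,C_b,\rho$.

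In this section and Appendices~\ref{app:moments}--\ref{app:bridge}, constants depend only on $\sigma^*,\sigma,\tau,R,C_b,\rho$, the multiplier $A$ in \eqref{eq:lambda}, and, when $|J|>q$, an upper bound on $\|G^{-1}\|$. They have no further dependence on $N$, $\varepsilon$ or the directions.

\subsection{Low-temperature estimates}

The next lemma, proved in Appendix~\ref{app:moments}, is all we need to know about the true tilted policy.

\begin{lemma}[Low-temperature moments]\label{lem:moments}
Let $0<\beta\le1/2$.
\begin{enumerate}[label=(\alph*)]
\item For $\Omega\in\{B_R,\R^d\}$, we have $Z_\Omega(\beta):=\int_\Omega e^{-\Delta/\beta}d\piref\asymp\beta^\alpha$.
\item For $\pi\in\{\pi_{\beta,R},\pi_\beta\}$, we have $\E_\pi e^{\Delta/(2\beta)}\lesssim1$ and $\E_\pi\Delta\lesssim\beta$.
\item Every polynomial $f$ of degree at most $q$ in $P_Sx$ satisfies
$\|f\|_{L^4(\pi_{\beta,R})}^2\lesssim\beta^{-1/4}\|f\|_{L^2(\pi_{\beta,R})}^2$.
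\end{enumerate}
\end{lemma}

\subsection{Ridge fitting with label or surrogate weights}

The fitted reward is $\widehat r=r_{\hat a}$, where $\hat a$ minimizes
\begin{equation}\label{eq:ridge}
 \frac1{T_2}\sum_{i=1}^{T_2}\mathbf 1_{B_R}(x_i)W(x_i,y_i)\bigl(y_i-r_a(x_i)\bigr)^2+\lambda\|a\|^2 .
\end{equation}
Each scheme has a weight $W$, an upper bound $\overline W$ for it on $B_R$, a regression measure $\nu$, and an effective sample fraction $\chi$.
\begin{itemize}[leftmargin=*]
\item \textbf{Label weights.} Here $W=e^{y/\beta}$, $\overline W=e^{(B_*+\tau)/\beta}$, $\nu=\pi_{\beta,R}$ and $\chi=\beta^{\alpha+1}$.
\item \textbf{Surrogate weights.} Here $W=e^{r_{a_0}(x)/\beta}$, $\overline W=\sup_{B_R}W$, $\nu\propto\mathbf 1_{B_R}W\piref$ and $\chi=1/\mathcal C_0$, where $\mathcal C_0:=\overline W/\E[\mathbf 1_{B_R}W]\ge1$.
\end{itemize}
For $\delta_0\in(0,1)$ and any sufficiently large constant $A$, set
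\begin{equation}\label{eq:lambda}
 \lambda:=\frac AN\,\overline W\sqrt{\frac{\chi}{T_2\delta_0}},\qquad
 s:=(\chi T_2\delta_0)^{-1/4},\qquad
 \mathcal D:=\int_0^1\Bigl\|\frac{d\pi^{(t)}}{d\nu}\Bigr\|_{L^2(\nu)}dt\ \ge1 .
\end{equation}
In both schemes $\lambda$ is the choice made in \cite{H}, with its free constant written as $A/N$, and $\mathcal D$ is the coverage coefficient used there.

\begin{lemma}[Weighted prediction error]\label{lem:ridge}
Suppose $|J|>q$. In either scheme there is $c_\zeta\in[-\tau,\tau]$ such that, with probability at least $1-\delta_0$,
\[
 \|\widehat r-r^*-c_\zeta\|_{L^2(\nu)}^2\lesssim\varepsilon+s^2 .
\]
\end{lemma}

\begin{lemma}[From prediction error to deficit]\label{lem:bridge}
For any $c\in\R$, the function $h=\widehat r-r^*-c$ satisfies
\[
 \E_1\Delta\le C\beta+\frac{2\mathcal D}{\beta}\min\Bigl\{\|h\|_{L^4(\nu)}^2,\ M_R\|h\|_{L^2(\nu)}\Bigr\}.
\]
\end{lemma}

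These lemmas are proved in Appendices~\ref{app:ridge} and~\ref{app:bridge}.

\subsection{Value-gap bounds}

Let $\Gamma:=|\beta^*-\beta|+\beta$, so that $\beta^*+\beta\le2\Gamma$. The corresponding term in \cite{H} has positive constant coefficients on these two summands, which makes no difference under $\lesssim$.

\begin{theorem}[Label-weighted value gap]\label{thm:label}
With probability at least $1-\delta_0$,
\begin{equation}\label{eq:label}
 |\mathcal R|\lesssim\Gamma+M_R\mathcal D\Bigl[\beta^{-(\alpha+3)/2}(N^{-1}+\varepsilon)+\beta^{-1-(\alpha+1)/4}(T_2\delta_0)^{-1/4}\Bigr].
\end{equation}
If $|J|>q$, then on the same event
\begin{equation}\label{eq:fast}
 |\mathcal R|\lesssim\Gamma+\mathcal D\,\beta^{-5/4}\Bigl[\varepsilon+\beta^{-(\alpha+1)/2}(T_2\delta_0)^{-1/2}\Bigr].
\end{equation}
\end{theorem}

\begin{theorem}[Surrogate-weighted value gap]\label{thm:surr}
With probability at least $1-\delta_0$,
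\begin{equation}\label{eq:surr}
 |\mathcal R|\lesssim\Gamma+M_R\mathcal D\,\beta^{-1}\Bigl[N^{-1}+\sqrt\varepsilon+\mathcal C_0^{1/4}(T_2\delta_0)^{-1/4}\Bigr].
\end{equation}
If $|J|>q$, the term $N^{-1}$ can be omitted.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:label} and~\ref{thm:surr}]
By \eqref{eq:gap} and Lemma~\ref{lem:moments}(b), we have $|\mathcal R|\le\E_1\Delta+C\beta^*$. Since $B_R$ contains a maximizer of $r^*$, we always have
\begin{equation}\label{eq:trivial}
 \E_1\Delta\le2M_R\le2M_R\mathcal D .
\end{equation}
If $|J|\le q$, then $N^{-1}\ge\rho/q$, and \eqref{eq:trivial} gives \eqref{eq:label} and \eqref{eq:surr}.

Now let $|J|>q$, and put $h=\widehat r-r^*-c_\zeta$. On the event of Lemma~\ref{lem:ridge}, $\|h\|_{L^2(\nu)}\lesssim\sqrt\varepsilon+s$. The second option in Lemma~\ref{lem:bridge} gives \eqref{eq:surr} without $N^{-1}$.

For label weights, Lemma~\ref{lem:moments}(c) gives $\|h\|_{L^4(\nu)}^2\lesssim\beta^{-1/4}(\varepsilon+s^2)$, and the first option gives \eqref{eq:fast}. The last term in the bracket of \eqref{eq:label} is $s/\beta$. If $s>\beta$, then \eqref{eq:label} follows from \eqref{eq:trivial}. If $s\le\beta$, it follows from \eqref{eq:fast}, because $\beta^{-5/4}s^2\le s/\beta$, $5/4\le(\alpha+3)/2$ and $M_R\gtrsim1$.
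\end{proof}

\paragraph{Comparison with the original statements.}
Inequality \eqref{eq:label} is \cite[Theorem 5.3]{H}, with failure probability $\delta_0$ in place of $4\delta_0$. The bound of \cite[Theorem 5.4]{H} is \eqref{eq:surr} with $\mathcal C_0^{1/2}(N^{-1}+\varepsilon)$ in place of $N^{-1}+\sqrt\varepsilon$. Its constant is allowed to depend on the frozen directions $(w_1,\dots,w_N)$, and its proof explicitly allows dependence on $N$. It therefore follows from \eqref{eq:surr}, since $\mathcal C_0\ge1$ and $\sqrt\varepsilon\le\sqrt N\,(N^{-1}+\varepsilon)$. This conversion is our only use of that allowance.

\begin{remark}[The power of $\varepsilon$]
The proof in \cite[Lemma E.1]{H} uses a squared approximation error of order $N^{-2}+\varepsilon^2$. Overlap $1-\varepsilon$ does not give this with uniform constants. For example, let $\sigma^*(u)=-u^2$, and let all $w_j$ equal one vector of overlap $m=1-\varepsilon\in(0,1)$. By Hermite projection, every readout has squared $L^2(\piref)$ error at least $2(1-m^4)\ge2\varepsilon$. In our proof, the rate $\varepsilon$ in \eqref{eq:label} comes from the quadratic option in Lemma~\ref{lem:bridge}.
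\end{remark}

\section{Conclusion and Discussion}

The value-gap bounds rest on two facts. Doubling the temperature changes $Z_\Omega$ by a bounded factor, and the ridge penalty dominates the sampling error of one matrix. Neither requires a limiting policy or an asymptotic expansion. Such expansions do give finer information, such as the leading coefficient of the temperature mismatch in \cite[Proposition 5.1]{H}, but the theorems do not use it. As in \cite{H}, our bounds involve the coverage coefficient and the radius $R$, which grows with $\dim S$. We have not attempted to remove either.

\appendix

\section{Feature recovery by the reciprocal overlap}
\label{app:recovery}

This appendix proves Theorem~\ref{thm:recovery} and Proposition~\ref{prop:counter}. Throughout, $\beta_1\ge1$. Since $y$ is bounded above, $|ye^{y/\beta_1}|\lesssim|y|$. In particular, the coefficients of $Q$ are $O(1)$.

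We first describe one step of \eqref{eq:sgd}. Put $u=\ip{\theta^*}x$, $z=\ip wx$, $\xi=\ip g{\theta^*}$ and $f(u)=\E[ye^{y/\beta_1}\mid u]$. The Gaussian variable $u-mz$ is independent of $z$ and has variance $1-m^2$. Integrate by parts in this variable, and use $\mathsf H_{i-1}[f']=U_i$ and $\E[\He_k(z)\mid u]=m^k\He_k(u)$. This gives
\[
 \E\xi=\varsigma(1-m^2)\,\E[f'(u)\sigma'(z)]=\varsigma(1-m^2)m^{p-1}Q(m)=:\Psi(m).
\]
Here $U_i=0$ for $1\le i<p$, because $f$ is a square-integrable function of $\sigma^*$.

Since $g\perp w$, the new overlap satisfies
\[
 m^+-m=\eta\xi-(m+\eta\xi)\vartheta,\qquad
 0\le\vartheta:=1-(1+\eta^2\|g\|^2)^{-1/2}\le\eta^2\|g\|^2 .
\]
H\"older's inequality gives $\E\xi^4\lesssim1$ and $\E\|g\|^8\lesssim d^4$. Hence, when $\eta d\lesssim1$,
\begin{equation}\label{eq:step}
 \E(m^+-m)^2\le C\eta^2,\qquad
 -C\eta^2d(m+\eta)\le\E[m^+-m]-\eta\Psi(m)\le C\eta^3d ,
\end{equation}
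where the first bound holds for all $m$ and the second for $m\ge0$.

The substitution $m\mapsto1/m$ makes the logistic differential equation linear. The next lemma uses it for SGD.

\begin{lemma}[Logistic comparison]\label{lem:logistic}
Let $\bar m,s_1\in(0,1]$, $\delta\in(0,1)$ and $0<\kappa\lesssim1$. Suppose that $m_0\ge d^{-1/2}$ and that $\Psi(m)\ge\kappa m(1-m/\bar m)$ on $[0,1]$. Take $\eta=c_1s_1\delta^2\kappa/d$ with a small constant $c_1>0$, and put $\bar Y=(1+s_1)/\bar m-1$. Then, at a deterministic time $T\le2(\eta\kappa)^{-1}\log(1+\sqrt d/s_1)$ that does not depend on $m_0$,
\[
 \Prob\bigl(m_T\ge(1+4\bar Y/\delta)^{-1}\bigr)\ge1-3\delta .
\]
\end{lemma}

\begin{proof}
Set $\ell=\delta/\sqrt d$ and $Y_t=1/\max(m_t,\ell)-1\ge0$. Let $t_*$ be the first time that $m_t\le\ell$. For $m>\ell$ and all real $m'$,
\[
 \frac1{\max(m',\ell)}\le\frac1m-\frac{m'-m}{m^2}+\frac{(m'-m)^2}{m^2\ell}.
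\]
Indeed, for $m'\ge\ell$ this becomes an identity when the last $\ell$ is replaced by $m'$. As $m'$ decreases below $\ell$, the right side increases.

Choose $c_1$ so that $\eta\le\ell^2$ and $\gamma:=\eta\kappa/(1+s_1)\le1$. On $\{t<t_*\}$, the last display and \eqref{eq:step} give, for $c_1$ small enough,
\[
 \E[Y_{t+1}-Y_t\mid\text{past}]
 \le-\frac{\eta\Psi(m_t)}{m_t^2}+\frac{C\eta^2}{\ell^2m_t}
 \le\frac{\eta\kappa}{\bar m}-\frac{\eta\kappa(1-s_1/2)}{m_t}
 \le\gamma(\bar Y-Y_t).
\]
Take $T=\lfloor\gamma^{-1}\log(1+\sqrt d/\bar Y)\rfloor$, which obeys the stated bound because $\bar Y\ge s_1$. Summing the increments up to $T\wedge t_*$ gives the first line below, and iterating the contraction gives the second:
\begin{align*}
 \ell^{-1}\Prob(t_*\le T)&\le1+\E Y_{T\wedge t_*}\le\sqrt d+\gamma T\bar Y\le2\sqrt d,\\
 \E[Y_T\mathbf 1_{t_*>T}]&\le e^{-\gamma T}\sqrt d+\bar Y\le4\bar Y .
\end{align*}
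Thus $t_*\le T$ has probability at most $2\delta$. By Markov's inequality, $\{t_*>T,\ Y_T>4\bar Y/\delta\}$ has probability at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
We bound the signal by the calculation of \cite{H}. As $y$ is bounded above,
\[
 ye^{y/\beta_1}=\sum_{k=1}^{I_*}\frac{y^k}{(k-1)!\,\beta_1^{k-1}}+O\bigl(|y|^{I_*+1}\beta_1^{-I_*}\bigr).
\]
The conditional mean $\E[y^k\mid u]$ is a monic polynomial of degree $k$ in $\sigma^*(u)$. By minimality of $I_*$,
\[
 U_p=\mu\,\mathsf H_p[(\sigma^*)^{I_*}]/(I_*-1)!+O(\mu/\beta_1).
\]
So $\kappa_0:=|Q(0)|\gtrsim\mu$ once $\beta_1$ exceeds a constant $\underline\beta_1$.

Call a neuron eligible if $\varsigma Q(0)>0$ and $m_0\ge d^{-1/2}$. These events are independent across neurons. Their common probability is positive for each $d\ge2$ and has a positive limit, so it is bounded below. For small $c_0$, Hoeffding's inequality gives at least $2c_0N$ eligible neurons with probability at least $1-e^{-c_0N}$. Consider one of them.

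For (i), choose a constant $L\ge\kappa_0$ that bounds the Lipschitz constant of $(1-m^2)Q(m)$ on $[0,1]$. Using $Lm\le\kappa_0/2+L^2m^2/(2\kappa_0)$ and $p\in\{1,2\}$, we get
\[
 \Psi(m)\ge m^{p-1}(\kappa_0-Lm)\ge\frac{\kappa_0}2\,m\Bigl(1-\frac{L^2m}{\kappa_0^2}\Bigr).
\]
Apply Lemma~\ref{lem:logistic} with $\kappa=\kappa_0/2$, $\bar m=\kappa_0^2/L^2$ and $s_1=1$. It gives $m_T\ge\delta\bar m/8\gtrsim\delta\mu^2$.

For (ii), $Q$ has constant sign on $[0,1]$, so $\Psi(m)\ge Q_{\min}m(1-m)$. Apply the lemma with $\kappa=Q_{\min}$, $\bar m=1$ and $s_1=\delta\varepsilon/4$. It gives $m_T\ge1/(1+\varepsilon)\ge1-\varepsilon$.

In both cases $T$ has the stated order, and each eligible neuron fails with probability at most $3\delta$. By Markov's inequality, more than half of them fail with probability at most $6\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The link is even, so $p=2$. We have $(V_1,V_2,V_3)=(2,0,-24)$, and $(U_2,U_4)\to(-12,-24)$ as $\beta_1\to\infty$. Thus $Q(m)\to96m^2-24$ uniformly on $[0,1]$. For large $\beta_1$, it follows that $\Psi\le0$ on $[1/4,1/3]$ if $\varsigma=1$, and on $[2/3,3/4]$ if $\varsigma=-1$.

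Condition on $\varsigma$. Let $F$ be smooth and nondecreasing, equal to $0$ to the left of the relevant interval and to $1$ to its right. Then $F'\Psi\le0$, so Taylor's theorem and \eqref{eq:step} give $\E F(m_{t+1})\le\E F(m_t)+C_Kd^{-2}$. Since $\E m_0^2=1/d$,
\[
 \Prob(m_T\ge3/4)\le\E F(m_T)\le\Prob(m_0\ge1/4)+C_KTd^{-2}\le16/d+C_KTd^{-2}.\qedhere
\]
\end{proof}

\section{Low-temperature moments by rescaling}
\label{app:moments}

This appendix derives the three parts of Lemma~\ref{lem:moments} from one estimate.

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Write $P_Sx=u\theta^*+z$, and use orthonormal coordinates for $z\in S\cap(\theta^*)^\perp$. Let $f$ be a polynomial of degree at most $q$ in $P_Sx$. For $0<\beta\le1$, put
\[
 \ell_i=\beta^{1/(2p_i)},\qquad f_i(t,z)=f\bigl((u_i+\ell_it)\theta^*+z\bigr),
\]
and let $\|f_i\|$ be the Euclidean norm of the coefficients of $f_i$. We claim that, for $k\in\{2,4\}$ and $\Omega\in\{B_R,\R^d\}$,
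\begin{equation}\label{eq:scale}
 \int_\Omega f^ke^{-\Delta/\beta}\,d\piref\asymp\sum_i\ell_i\|f_i\|^k .
\end{equation}

Factor $B_*-\sigma^*(u)=(u-u_i)^{2p_i}\varphi_i(u)$. At $u=u_i+\ell_it$ we then have $\Delta/\beta=t^{2p_i}\varphi_i(u)$.

For the upper bound, consider the closed interval of points $u$ for which $u_i$ is a nearest zero. The polynomial $\varphi_i$ is positive there, so it is at least some $c>0$, even if the interval is unbounded. Bound the density of $u$ by $1$, and use $|f_i(t,z)|\lesssim\|f_i\|(1+|t|+\|z\|)^q$. This interval contributes at most
\[
 C\ell_i\|f_i\|^k\,\E_z\int_\R(1+|t|+\|z\|)^{qk}e^{-ct^{2p_i}}\,dt\lesssim\ell_i\|f_i\|^k ,
\]
where $z$ is standard Gaussian. These intervals cover $\R$.

For the lower bound, restrict to $|t|\le1$, $\|z\|\le1$. This region lies in $B_R$. On it, $\Delta/\beta\lesssim1$ and the Gaussian density of $(u,z)$ is bounded below. The integral is therefore at least
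\[
 c\,\ell_i\int_{|t|\le1,\ \|z\|\le1}f_i^k\,dt\,dz\gtrsim\ell_i\|f_i\|^k ,
\]
by equivalence of norms on polynomials of degree at most $q$ in $\dim S\le R^2$ variables. Averaging over $i$ proves \eqref{eq:scale}.

Taking $f=1$ gives (a), in fact for all $\beta\le1$. For (b), we get
\[
 \E_\pi e^{\Delta/(2\beta)}=Z_\Omega(2\beta)/Z_\Omega(\beta)\lesssim1,
\]
and Jensen's inequality gives $\E_\pi\Delta\lesssim\beta$. For (c), use $\ell_i\ge\beta^{1/2}$:
\[
 \|f\|_{L^4(\pi_{\beta,R})}^4
 \asymp\beta^{-\alpha}\sum_i\ell_i\|f_i\|^4
 \le\beta^{-\alpha-1/2}\Bigl(\sum_i\ell_i\|f_i\|^2\Bigr)^2
 \asymp\beta^{\alpha-1/2}\|f\|_{L^2(\pi_{\beta,R})}^4 .
\]
Now bound $\beta^\alpha$ by $1$ and take square roots.
\end{proof}

\section{Weighted ridge fitting by one matrix inequality}
\label{app:ridge}

This appendix treats both weighting schemes at once.

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
\emph{Population loss.}
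Let $\omega=\mathbf 1_{B_R}W/\overline W\in[0,1]$. For surrogate weights, $\E\omega=\chi$. For label weights, Lemma~\ref{lem:moments}(a) gives
\[
 \E\omega=Z_{B_R}(\beta)\,\frac{\beta}{2\tau}\bigl(1-e^{-2\tau/\beta}\bigr)\asymp\chi .
\]
In both cases $\omega$ is a function of $x$ times a function of $\zeta$. After reweighting by $\omega/\E\omega$, the two variables remain independent and $x\sim\nu$. With $c_\zeta:=\E[\omega\zeta]/\E\omega$, it follows that
\begin{equation}\label{eq:pop}
 \mathcal L(a):=\E\bigl[\omega\,(y-r_a(x))^2\bigr]=\E\omega\cdot\|r_a-r^*-c_\zeta\|_{L^2(\nu)}^2+\text{a term independent of }a .
\end{equation}

\emph{A comparator.}
The polynomials $\sigma^{(k)}/k!$, $0\le k\le q$, form a basis of the polynomials of degree at most $q$. Let $\gamma\in\R^{q+1}$ be the coordinates of $\sigma^*+c_\zeta$ in this basis, so that $\|\gamma\|\lesssim1$. Put $a^\sharp_j=v(b_j)^\top G^{-1}\gamma$ for $j\in J$, and $a_j^\sharp=0$ otherwise. Then
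\[
 \frac1N\sum_ja_j^\sharp v(b_j)=\gamma,\qquad \frac{\|a^\sharp\|^2}N=\gamma^\top G^{-1}\gamma\lesssim1 .
\]
Taylor's formula $\sigma(u+b)=\sum_kb^k\sigma^{(k)}(u)/k!$ turns the first identity into
\[
 \frac1N\sum_ja^\sharp_j\sigma(u+b_j)=\sigma^*(u)+c_\zeta .
\]
For $x\in B_R$ and $j\in J$, we have $|\ip{w_j-\theta^*}x|\le R\sqrt{2\varepsilon}$. Also, $\sigma$ is Lipschitz on $[-R-C_b,R+C_b]$, and $N^{-1}\sum_j|a_j^\sharp|\lesssim1$. Hence
\begin{equation}\label{eq:comp}
 \sup_{B_R}|r_{a^\sharp}-r^*-c_\zeta|\lesssim\sqrt\varepsilon .
\end{equation}

\emph{The sample.}
Append the label to the features:
\[
 X=\Bigl(\bigl(N^{-1/2}\sigma(\ip{w_j}x+b_j)\bigr)_{j\le N},\ y\Bigr),\qquad
 \tilde a=(N^{-1/2}a,\,-1).
\]
Then $r_a(x)-y=\ip{\tilde a}X$, and $\|X\|\lesssim1$ on $B_R$. Let $\Sigma=\E[\omega XX^\top]$, and let $\widehat\Sigma$ be the corresponding sample average. Independence and $\omega^2\le\omega$ give $\E\|\widehat\Sigma-\Sigma\|_F^2\le C\chi/T_2$, with $C$ independent of $A$. Put
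\[
 \Lambda:=N\lambda/\overline W=A\sqrt{\chi/(T_2\delta_0)}=A\chi s^2 .
\]
If $A^2\ge C$, Markov's inequality gives $\|\widehat\Sigma-\Sigma\|_F\le\Lambda$ with probability at least $1-\delta_0$. On this event,
\[
 \Sigma\preceq\widehat\Sigma+\Lambda I\preceq\Sigma+2\Lambda I .
\]
At $\tilde a$, the quadratic form of $\Sigma$ is $\mathcal L(a)$. That of the middle matrix is the objective \eqref{eq:ridge} divided by $\overline W$, plus the constant $\Lambda$, so it is minimized by $\hat a$. Therefore
\[
 \mathcal L(\hat a)\le\mathcal L(a^\sharp)+2\Lambda\bigl(1+\|a^\sharp\|^2/N\bigr).
\]
Substitute \eqref{eq:pop}, divide by $\E\omega\asymp\chi$, and apply \eqref{eq:comp}.
\end{proof}

\section{From prediction error to policy value}
\label{app:bridge}

This appendix proves Lemma~\ref{lem:bridge}. Its linear bound is the covariance argument of \cite{H}.

\begin{proof}[Proof of Lemma~\ref{lem:bridge}]
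We have $\pi^{(t)}\propto e^{th/\beta}\pi^{(0)}$, and $h$ is bounded on $B_R$. For any $f$ bounded on $B_R$, differentiation and the Cauchy--Schwarz inequality give, respectively,
\begin{equation}\label{eq:path}
 \E_1f-\E_0f=\frac1\beta\int_0^1\operatorname{Cov}_{\pi^{(t)}}(f,h)\,dt,\qquad
 \int_0^1\E_t|f|\,dt\le\mathcal D\,\|f\|_{L^2(\nu)} .
\end{equation}
Since $|\Delta-\E_t\Delta|\le2M_R$ on $B_R$, we have $\operatorname{Cov}_{\pi^{(t)}}(\Delta,h)\le2M_R\E_t|h|$. Thus
\[
 \E_1\Delta\le\E_0\Delta+2\beta^{-1}M_R\mathcal D\,\|h\|_{L^2(\nu)} ,
\]
and $\E_0\Delta\lesssim\beta$ by Lemma~\ref{lem:moments}(b). This is the linear bound.

For the quadratic bound, use Jensen's inequality twice, together with Lemma~\ref{lem:moments}(b):
\[
 \exp\E_1\Bigl[\frac{\Delta}{2\beta}-\frac h\beta\Bigr]
 \le\E_1e^{\Delta/(2\beta)-h/\beta}
 =\frac{\E_0e^{\Delta/(2\beta)}}{\E_0e^{h/\beta}}
 \le Ce^{-\E_0h/\beta}.
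\]
Taking logarithms gives $\E_1\Delta\le2\beta\log C+2(\E_1h-\E_0h)$. Finally, by \eqref{eq:path},
\[
 \E_1h-\E_0h\le\frac1\beta\int_0^1\E_t[h^2]\,dt\le\frac{\mathcal D}\beta\,\|h\|_{L^4(\nu)}^2 .\qedhere
\]
\end{proof}

\end{document}
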